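\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[ruled]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Scheduling with Testing: Weights Make Makespan Minimization on Parallel Machines Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial scheduling with testing on identical parallel machines, with the weighted makespan $\max_j w_jC_j$ as the objective. On one machine, Buld and Schulz showed that weights leave the optimal deterministic competitive ratio unchanged. On arbitrarily many machines, the optimal deterministic ratio for unit weights is $2$ in the preemptive and test-preemptive settings.

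We prove that weights raise this ratio to at least $\psi^3\approx2.3247$, where $\psi$ is the real root of $x^3=x+1$, even with unit testing times and two distinct weights. The bound is asymptotically tight in both settings: for every $\varepsilon\in(0,1)$, a deterministic test-preemptive algorithm has cost at most $(\psi^3+\varepsilon)OPT+O(\max_jw_jt_j/\varepsilon)$, where $t_j$ is the testing time of job $j$. Without an additive term, we obtain the ratio $2.3557$ in the preemptive setting. This is optimal among deterministic algorithms that base each testing decision on the job's own parameters. Finally, randomized algorithms cannot beat $2.1804$. The lower bounds are limits for a growing number of machines.
\end{abstract}

{\small\noindent\textbf{Keywords:} Testing $\cdot$ Explorable Uncertainty $\cdot$ Parallel Machines $\cdot$ Lower Bounds $\cdot$ Weighted Makespan}

\section{Introduction}
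In \emph{scheduling with testing}, machine time can be spent on finding out whether a job is shorter than its known upper bound. The adversarial model of D\"urr et al.~\cite{DEMM} has mostly been studied for equally important jobs. Buld and Schulz~\cite{BS} showed that the known guarantees for the total completion time with arbitrary testing times survive when jobs have weights. They also showed that weights cost nothing for deterministic makespan minimization on one machine. They close by asking whether the weighted problem is any harder than the unweighted one. Their question concerns the total completion time, and we do not settle it for that objective. We answer it for their second objective, the weighted makespan, in their parallel-machine model. There, weights do have a price, and we determine its exact asymptotic value.

\subsection{Problem Description}
There are $m$ identical machines and $n$ jobs, all available at time $0$. For each job $j$, the algorithm knows a weight $w_j>0$, a testing time $t_j>0$, and an upper bound $u_j>0$. It either runs $j$ untested for $u_j$ time units, or it tests $j$ for $t_j$ time units, learns $p_j\in[0,u_j]$, and later executes $j$ for $p_j$ time units. Tests and executions are called \emph{tasks}. In the \emph{test-preemptive} setting, each task runs without interruption on one machine, but the execution may be postponed and placed on a different machine than the test. In the \emph{preemptive} setting, tasks may be interrupted and moved at any time. No job may occupy two machines at once. The objective is $\max_j w_jC_j$, where $C_j$ is the completion time of $j$.

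We write $r_j:=u_j/t_j$. The algorithm spends time $p_j^A\in\{u_j,t_j+p_j\}$ on job $j$, and an optimal offline schedule spends $p_j^*:=\min\{u_j,t_j+p_j\}$. Their objective values are $ALG$ and $OPT$. An algorithm is \emph{$\gamma$-competitive} if $ALG\le\gamma\, OPT$ for all instances and all $m$. It is \emph{asymptotically $\gamma$-competitive} if, for some constant $\beta$, it always satisfies
\[
ALG\le\gamma\, OPT+\beta M,\qquad\text{where } M:=\max_j w_jt_j .
\]
For unit testing times, $M$ is the largest weight. For randomized algorithms, we use $E[ALG]$ and an oblivious adversary. We place no restriction on computation time. A deterministic algorithm tests \emph{job-wise} if its decision to test $j$ depends only on $t_j,u_j,w_j$, and $m$. Such an algorithm may order its tasks in any way.

\subsection{Related Work}
On one machine, the optimal deterministic ratio for the makespan is $\varphi=(1+\sqrt5)/2$~\cite{AE1,DEMM}. The upper bound rests on the fact that testing exactly the jobs with $r_j\ge\varphi$ gives $p_j^A\le\varphi p_j^*$. Sorting by weight extends it to the weighted makespan~\cite[Theorem~2.3]{BS}. Job-wise thresholds of this kind are the usual way to make testing decisions, and all deterministic algorithms proposed in~\cite{BS} use them.

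Closest to our work are the results of Albers and Eckl~\cite[Theorems~5 and~6]{AE2} on the unweighted makespan. They give a $2$-competitive algorithm for the test-preemptive and preemptive settings, and a lower bound of $2-2/m+1/m^2$. Their lower bound hides one long job behind the last of many unit tests, and we use this device as well. We are not aware of earlier bounds for the weighted makespan with testing on parallel machines. For jobs that arrive one by one, see~\cite{GCLW}. For the total completion time on one machine, Rozho\v n~\cite{Roz} recently found the optimal asymptotic ratios for unit weights, unit tests, and a common upper bound.

Let $\psi\approx1.3247$ be the \emph{plastic number}, the real root of $x^3=x+1$. Let $\rho\approx2.3557$ be the larger root of $(x-1)(x-\varphi)=1$. Table~\ref{tab} places our results next to the unweighted ones. We prove:
\begin{itemize}
\item[] Lower bounds of $\psi^3$ for deterministic algorithms, $\rho$ for job-wise testing, and $(7+\sqrt{37})/6$ for randomized algorithms. They hold in both settings, with unit tests and two weights.
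\item[] A $\rho$-competitive preemptive algorithm that tests job-wise.
\item[] An asymptotically $(\psi^3+\varepsilon)$-competitive test-preemptive algorithm for every $\varepsilon>0$. In particular, job-wise testing is asymptotically suboptimal.
\end{itemize}

\begin{table}[htb]
\centering\small
\caption{Deterministic bounds for arbitrarily many identical machines.}\label{tab}
\vspace{1ex}
\begin{tabular}{c|c|c|c|c}
Objective & Setting & Type of Ratio & Lower Bound & Upper Bound\\\hline
$\max_j C_j$ & both & no additive term & $2$ \cite{AE2} & $2$ \cite{AE2}\\\hline
 & both & asymptotic & $\psi^3$ & $\psi^3+\varepsilon$\\
$\max_j w_jC_j$ & preemptive & no additive term & $\psi^3$ & $\rho$\\
 & preemptive, job-wise & no additive term & $\rho$ & $\rho$
\end{tabular}
\end{table}

\subsection{Paper Outline}
Section~\ref{sec:lb} contains the lower bounds. Section~\ref{sec:golden} shows how much the threshold $\varphi$ can achieve. Section~\ref{sec:opt} matches the bound $\psi^3$ by switching between two thresholds. We use the following identities, and their multiples by powers of $\psi$, without further comment:
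\[
\psi-1=\psi^{-4},\qquad \psi^2-1=\psi^{-1},\qquad \psi^{-1}+\psi^{-5}=\psi^{-2}+\psi^{-3}=1 .
\]

\section{Lower Bounds from Two Weights}\label{sec:lb}
An algorithm loses time in two ways. Wrong testing decisions increase the total work, and a late test may reveal a long job. Two weights allow the adversary to combine these losses.

For a target ratio $\gamma\in(2,3)$, let $D:=\gamma/(\gamma-1)$. Our instances have $m\ge2$ machines, parameters $r\le2$ and $V>0$, and two types of jobs:
\[
\begin{aligned}
&h\text{ \emph{heavy} jobs:} && t_j=1,\quad u_j=r, && w_j=1,\\
&\lceil V\rceil\text{ \emph{light} jobs:} && t_j=1,\quad u_j=10Dh, && w_j=1/D .
\end{aligned}
\]
Let $H$ and $A$ be the sums of $p_j^*$ and of $p_j^A$, respectively, over the heavy jobs. Running a light job untested gives $ALG\ge10h$.

\begin{lemma}\label{lem:off}
Suppose that $H\le m\Lambda$ and $H+V\le mD\Lambda$. Suppose also that all light jobs have $p_j=0$, except for at most $k<m$ jobs with $p_j\le D\Lambda$. Then $OPT\le\frac{m}{m-k}\Lambda+2$, even without preemption.
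\end{lemma}
\begin{proof}
Give each exceptional job its own machine, where its weighted completion time is at most $\Lambda+1$. Apply list scheduling~\cite{Gra} to the other jobs on $m-k$ machines, heavy jobs first. Heavy jobs start by time $H/(m-k)$ and light jobs by time $(H+V)/(m-k)$. Each of them takes at most $2$ time units.
\end{proof}

\subsection{Deterministic Algorithms}
\begin{theorem}\label{thm:lb}
Let $m\ge2$. Suppose that a deterministic algorithm, preemptive or test-preemptive, satisfies $ALG\le\gamma' OPT+\beta M$ on all $m$-machine instances with unit tests and two weights. Then $\gamma'\ge(1-1/m)\psi^3$. If it tests job-wise, then $\gamma'\ge(1-1/m)\rho$.
\end{theorem}
The first bound exceeds $2$ for every $m\ge8$.
\begin{proof}
A heavy job receives $p_j=r$ if it is tested and $p_j=0$ otherwise. For each claim, we choose the parameters and a value $\Lambda\in[h/m,h]$, determined by the decisions on the heavy jobs, such that
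\begin{equation}\label{eq:lb}
H\le m\Lambda,\qquad H+V=mD\Lambda,\qquad A+V=\gamma m\Lambda .
\end{equation}
\begin{enumerate}
\item For a general algorithm, take $\gamma=\psi^3$, so that $D=\psi^2$. Take $r=\psi^2$ and $V=\psi h$. If $x$ heavy jobs are tested, then $H=h+x/\psi$ and $A=\psi^2h+x$. Hence, for every $x$,
\[
A+V=\psi^4h+x=\psi(H+V).
\]
Set $\Lambda:=(H+V)/(mD)$. Since $H\le\psi^2h$, we have $V\ge(D-1)H$, and therefore $H\le m\Lambda$.
\item For job-wise testing, take $\gamma=\rho$ and $r=\varphi$. Either all heavy jobs are tested or none is, regardless of $V$. Thus $H\in\{h,\varphi h\}$ is known in advance, and $A=\varphi H$. Set $V:=(D-1)H$ and $\Lambda:=H/m$. Then~\eqref{eq:lb} follows from $\varphi+D-1=\rho$.
\end{enumerate}
All light jobs receive $p_j=0$, with one possible exception. If the last of the $\lceil V\rceil$ light tests ends at a time when all heavy jobs are complete, then $\Lambda$ is already determined, and this job receives $p_j=D\Lambda$. Ties are broken arbitrarily.

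We claim that $ALG\ge\gamma\Lambda$. This is clear if some light job is not tested. Otherwise, let $s$ be the first time at which all heavy jobs and all light tests are finished. By~\eqref{eq:lb}, $s\ge\gamma\Lambda$. If a heavy job completes at time $s$, then $ALG\ge s$. If not, the exceptional test ends at time $s$, and
\[
ALG\ge\frac{s+D\Lambda}{D}\ge\Big(\frac\gamma D+1\Big)\Lambda=\gamma\Lambda .
\]
Lemma~\ref{lem:off} gives $OPT\le\frac m{m-1}\Lambda+2$. Since $M=1$, letting $h\to\infty$ proves both claims.
\end{proof}

\subsection{Randomized Algorithms}
Randomization does not bring the ratio back to $2$.
\begin{theorem}
In both settings, no randomized algorithm is asymptotically $\gamma'$-competitive for $\gamma'<(7+\sqrt{37})/6=2.1804\ldots$, even with unit tests and two weights.
\end{theorem}
\begin{proof}
Let $\gamma:=(7+\sqrt{37})/6$, which satisfies $\frac43+D-1=\gamma$. Fix $\varepsilon\in(0,1)$ and $k<m$. Take $r=2$, $\Lambda=3h/(2m)$, and $V=(D-1)m\Lambda$. Each heavy job independently receives a uniform $p_j\in\{0,2\}$. A uniformly random set of $k$ light jobs receives $p_j=D\Lambda$, and we call these jobs long. The other light jobs receive $p_j=0$. Lemma~\ref{lem:off}, applied with $\max\{\Lambda,H/m\}$, gives $E[OPT]\le(\frac m{m-k}+o(1))\Lambda$ as $h\to\infty$.

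By Yao's principle, it suffices to consider a deterministic algorithm. The difference $A-2h$ is a sum of at most $h$ successively revealed fair signs, one per tested heavy job. So $E[(A-2h)^2]\le h$, and $A\ge(1-\varepsilon)2h$ with probability $1-o(1)$.

Order the light jobs by the ends of their tests, with untested jobs last and ties broken by index. Given the heavy outcomes, each job in this order is determined by the outcomes of its predecessors. The long jobs therefore occupy a uniformly random set of positions. With probability at least $1-(1-\varepsilon)^k$, one of them has a position above $(1-\varepsilon)V$.

Suppose that both events occur and that all light jobs are tested. Let $s$ be the first time at which this long job has been tested and all heavy jobs are complete. Then $ms\ge(1-\varepsilon)(2h+V)=(1-\varepsilon)\gamma m\Lambda$, and
\[
ALG\ge\min\{s,\ s/D+\Lambda\}\ge(1-\varepsilon)\gamma\Lambda .
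\]
The last bound also holds if a light job is not tested. Now let $h$, $m$, $k$, and $1/\varepsilon$ tend to infinity, in this order.
\end{proof}

\section{The Best Ratio for Job-Wise Testing}\label{sec:golden}
From now on, we assume $t_j\le u_j$, so that $t_j\le p_j^*$. This loses nothing: replacing a larger $t_j$ by $u_j$ does not change $p_j^*$, and our algorithms never test a job with $r_j=1$.

We regard $d_j:=1/w_j$ as a deadline, since a schedule has value at most $\Lambda$ exactly if $C_j\le\Lambda d_j$ for all $j$. We need the standard necessary condition for meeting deadlines, cf.~\cite{Horn}. Write $x^+:=\max\{x,0\}$.

\begin{lemma}\label{lem:cap}
If jobs of sizes $x_j$ can be scheduled preemptively with $C_j\le\Lambda d_j$, then $x_j\le\Lambda d_j$ for all $j$, and
\[
\frac1m\sum_j\big(x_j-\Lambda(d_j-y)^+\big)^+\le\Lambda y\qquad\text{for all }y>0 .
\]
\end{lemma}
\begin{proof}
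Job $j$ receives at most $\Lambda d_j$ units of processing in total, and at most $\Lambda(d_j-y)^+$ units after time $\Lambda y$. The rest is done by time $\Lambda y$.
\end{proof}

Algorithm~\ref{alg:golden} combines the threshold $\varphi$ with a variant of the classical least-laxity rule. It ranks each test as if the job were going to be long.

\begin{algorithm}[htb]
\caption{\textsc{Golden Laxity}}\label{alg:golden}
\KwIn{Jobs and $m$ identical machines.}
\KwOut{A preemptive schedule.}
Scale the weights so that the preemptive optimum for sizes $t_j$ equals $1$\;
Test job $j$ if and only if $r_j\ge\varphi$\;
Split every job, tested or not, into a \emph{first part} of length $t_j$ and a \emph{second part} of length $b_j:=p_j^A-t_j$\;
If $x$ units of its current part remain, job $j$ has priority value $(\rho-1)d_j-x$ in the first part and $\rho d_j-\min\{x,d_j\}$ in the second part\;
At all times, assign the machines to the unfinished jobs of smallest priority value\;
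\end{algorithm}

Among tied jobs, those whose value is constant under processing go first, by index. The others share the remaining capacity equally, at rate at most $1$ each. The rates change finitely often, and the time of the next change is known in advance. McNaughton's wrap-around rule~\cite{McN} therefore turns them into an ordinary preemptive schedule online.

\begin{theorem}\label{thm:golden}
Algorithm~\ref{alg:golden} is $\rho$-competitive in the preemptive setting.
\end{theorem}
\begin{proof}
Let $\Lambda:=OPT\ge1$ and $D:=\rho/(\rho-1)$. We have $p_j^A\le\varphi p_j^*$, $b_j\le p_j^*\le\Lambda d_j$, and $t_j\le d_j$. In particular, priority values are positive. They never decrease.

We first show that the total work with priority value at most $\rho y$ is at most $m\rho\Lambda y$. The two parts of job $j$ contribute
\[
a_j^1=\big(t_j-(\rho-1)(d_j-Dy)^+\big)^+,\qquad
a_j^2=\begin{cases}\big(b_j-\rho(d_j-y)^+\big)^+,&d_j\le Dy,\\0,&d_j>Dy.\end{cases}
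\]
Let $f_j(y):=(p_j^*-\Lambda(d_j-y)^+)^+$. Lemma~\ref{lem:cap} gives $\sum_jf_j(y)\le m\Lambda y$. Applied to the sizes $t_j$, it also gives $\sum_ja_j^1\le mDy$.
\begin{enumerate}
\item Let $\Lambda\le\rho-1$. If $d_j>Dy$, then $a_j^1+a_j^2\le f_j(Dy)$. Otherwise, $f_j(Dy)=p_j^*$ and
\[
a_j^1+a_j^2=\max\{t_j,\ p_j^A-\rho(d_j-y)^+\}\le f_j(Dy)+(\varphi-1)f_j(y).
\]
The total is at most $m(D+\varphi-1)\Lambda y=m\rho\Lambda y$.
\item Let $\rho-1<\Lambda\le\rho$. Then $a_j^2\le f_j(y)$. The total is at most $m(D+\Lambda)y\le m\rho\Lambda y$, because $D\le(\rho-1)^2$.
\item Let $\Lambda>\rho$. Then $a_j^2\le\frac\rho\Lambda f_j(y)+(1-\frac\rho\Lambda)f_j(Dy)$. The total is at most $m(D+\rho+(\Lambda-\rho)D)y=mD\Lambda y\le m\rho\Lambda y$.
\end{enumerate}

Suppose that job $j$ is unfinished and runs at a rate below $1$ at time $s$, with priority value $\sigma$. Then at least $m$ unfinished jobs have value at most $\sigma$. Since values never decrease, all machines have been doing work of value at most $\sigma$ since time $0$. Hence $s\le\Lambda\sigma$.

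Let $x$ be the remainder of the current part of $j$. In the first part, $s$ plus the remaining work of $j$ is at most $\Lambda((\rho-1)d_j-x)+x+b_j$. In the second part, it is at most $\Lambda(\rho d_j-\min\{x,d_j\})+x$. Both expressions are at most $\rho\Lambda d_j$. Time plus remaining work starts at $p_j^A\le\varphi\Lambda d_j$ and is constant while $j$ runs at rate $1$. Thus $C_j\le\rho\Lambda d_j$.
\end{proof}

\section{Two Thresholds and the Optimal Asymptotic Ratio}\label{sec:opt}
In the instances of Section~\ref{sec:lb}, a heavy job with $r_j=\varphi$ should be tested if there are few light jobs and left untested if there are many. We now choose thresholds accordingly. In this section, $D:=\psi^2$ and $OPT$ is the preemptive optimum, so the next theorem covers both settings.

\begin{theorem}\label{thm:opt}
Let $K\ge2$ be an integer and $\delta:=D^{1/K}-1$. There is a deterministic test-preemptive algorithm with
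\[
ALG\le(1+\delta)^3\psi^3\,OPT+5M/\delta
\]
for all weights, all testing times, and all $m$.
\end{theorem}

Subsection~\ref{sub:alg} reduces the theorem to a bound on the total work. Subsection~\ref{sub:crit} identifies the scales at which this bound can fail, and Subsection~\ref{sub:choice} chooses the thresholds for them.

\subsection{List Scheduling in Rounds}\label{sub:alg}
A \emph{scale} is an integer power of $1+\delta$. Note that $D$ is a scale. Round each $d_j$ up to a scale. Call job $j$ \emph{wide} if $r_j\ge1/\delta$, and \emph{narrow} otherwise. Wide jobs are always tested. A narrow job is tested if and only if $r_j\ge\alpha_j$, where $\alpha_j$ is either the \emph{low} threshold $1+\psi^{-2}\approx1.5698$ or the \emph{high} threshold $\psi^2\approx1.7549$.

Set $q_j:=p_j^*$ for narrow jobs and $q_j:=t_j+p_j$ for wide jobs. Then $t_j\le q_j\le(1+\delta)p_j^*$. So Lemma~\ref{lem:cap} applies to the sizes $q_j$ with
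\[
\Lambda:=(1+\delta)OPT .
\]
For a narrow job, let $\hat q_j:=q_j$ once it has been tested, and $\hat q_j:=t_j$ otherwise. Algorithm~\ref{alg:rounds} starts its tasks one after the other, each as soon as a machine is free.

\begin{algorithm}[htb]
\caption{\textsc{Two-Threshold Rounds}}\label{alg:rounds}
\KwIn{Jobs, $m$ identical machines, a threshold $\alpha_j$ for each narrow job.}
\KwOut{A test-preemptive schedule.}
\For{each scale $y$ from $\min_jd_j/D$ up to $\max_jd_j$}{
Start the tests of the wide jobs with $d_j=Dy$\;
Start the tests of the narrow jobs with $d_j=y$ and $r_j\ge\alpha_j$\;
Wait until these tests are finished\;
Set $\lambda(y):=\max_{x>0}\frac1{mx}\sum_{j\text{ narrow},\,d_j\le x}\hat q_j$\;
Start the executions of all narrow jobs with $d_j=y$, tested or not\;
Start every pending execution of a tested wide job with $p_j\ge\psi^3\lambda(y)(d_j-y)$\;
}
\end{algorithm}

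We use the following sums, \emph{each divided by $m$}:
\begin{center}
\begin{tabular}{c|l}
$T(y)$, $N(y)$, $X(y)$ & the sums of $t_j$, $q_j$, and $e_j:=p_j^A-q_j$ over narrow jobs with $d_j\le y$\\
$W(y)$ & the sum of $t_j$ over wide jobs with $d_j\le y$\\
$R(y)$ & the sum of $p_j$ over wide jobs whose execution starts by round $y$
\end{tabular}
\end{center}
Further, let $G(y):=T(Dy)-T(y)$ and $\lambda_0:=\max_yT(y)/y$. The quantities $T,W,G$, and $\lambda_0$ are known in advance. The estimate $\lambda(y)$ is non-decreasing, and $\lambda_0\le\lambda(y)\le\Lambda$. The work per machine started in the rounds up to $y$ is
\[
L(y):=N(y)+X(y)+W(Dy)+R(y).
\]
We call a scale $y$ \emph{overloaded} if $L(y)>\psi^3\Lambda y$.

\begin{lemma}\label{lem:time}
If no scale is overloaded, then $ALG\le(1+\delta)^3\psi^3OPT+5M/\delta$.
\end{lemma}
\begin{proof}
Since $t_j\le Md_j$, the waiting step of round $x$ lasts at most $MDx$. The waiting steps up to round $y$ last at most $Ey$ in total, where $E:=MD(1+\delta)/\delta$. Outside these steps, all machines are busy until the last task starts. So every task of round $y$ starts by time $(\psi^3\Lambda+E)y$.

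A narrow job is executed in round $d_j$, for at most $u_j\le Md_j/\delta$ time units. A wide job is executed in some round $y\le d_j$. If $y=d_j/D$, then $\psi^3\Lambda y+p_j\le(\psi+1)\Lambda d_j=\psi^3\Lambda d_j$. Otherwise, it was passed over in the previous round. Then $p_j<\psi^3\Lambda(d_j-y/(1+\delta))$, so $\psi^3\Lambda y+p_j\le(1+\delta)\psi^3\Lambda d_j$. In all cases,
\[
C_j\le\big((1+\delta)\psi^3\Lambda+E+M/\delta\big)d_j .
\]
The claim follows from $w_jd_j\le1+\delta\le\psi$ and $\psi(\psi^3+1)<5$.
\end{proof}

Lemma~\ref{lem:cap} yields two constraints for scales $y\le g$. Counting only work of jobs with $d_j\le Dg$ gives
\begin{equation}\label{eq:C1}
N(y)+G(y)+W(Dg)+R(y)\le D\Lambda g .
\end{equation}
If there is no narrow job, this already excludes overloads, so we assume $\lambda_0>0$. A wide job executed in a round $x\le g$ satisfies $(d_j-g)^+\le p_j/(\psi^3\lambda(x))$. Its term in Lemma~\ref{lem:cap} at scale $g$ is thus at least $p_j(1-\Lambda/(\psi^3\lambda(x)))$, and equals $t_j+p_j$ if $d_j\le g$. Hence
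\begin{equation}\label{eq:C2}
N(g)+W(g)+\Big(1-\frac{\Lambda}{\psi^3\lambda_0}\Big)R(y)+\Big(1-\frac{\Lambda}{\psi^3\lambda(y)}\Big)\big(R(g)-R(y)\big)\le\Lambda g .
\end{equation}

\subsection{Critical Scales}\label{sub:crit}
We first bound the excess $e_j$ of a single narrow job. Part~(c) below is the reason for using two thresholds: it limits their losses jointly, even if the adversary answers them with different processing times. We drop the index $j$ and write $\hat q\le q$ for the final value of $\hat q_j$.

\begin{lemma}\label{lem:job}
Every narrow job satisfies the following.
\begin{enumerate}
\item[(a)] Under either threshold, $e\le t$, $\ e\le\psi^{-2}\hat q+\psi^{-6}t$, and $e\le\hat q/2+0.26\,t$.
\item[(b)] Under either threshold, $e\le\psi^{-1}\hat q$. Under the low one, $e\le\psi^{-1}\hat q-\psi^{-6}t$.
\item[(c)] Consider a run with the high threshold, marked by a circle, and a run with the low threshold, marked by a prime. The processing times may differ. Then
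\[
\psi^{-1}e^\circ+e'\le\psi^{-5}\hat q^\circ+\psi^{-1}\hat q'
\qquad\text{and}\qquad e^\circ+\psi^{-1}e'\le\hat q' .
\]
If the two runs use the same threshold instead, both inequalities hold with $\psi^{-4}t$ added to the right-hand side.
\end{enumerate}
\end{lemma}
\begin{proof}
Scale so that $t=1$, and let $\alpha$ be the threshold. There are three cases:
\begin{center}
\begin{tabular}{cllll}
(I) & untested: & $\hat q=1$, & $e\le r-1$, & $r<\alpha$;\\
(II) & tested, $1+p\le r$: & $\hat q\ge1$, & $e=0$, & $r\ge\alpha$;\\
(III) & tested, $1+p>r$: & $\hat q=r$, & $e\le1$, & $r\ge\alpha$.
\end{tabular}
\end{center}
Parts~(a) and~(b) are trivial in case~(II). In case~(I), use $e\le\psi^{-1}=\psi^{-2}+\psi^{-6}<0.76$, and $e\le\psi^{-2}$ under the low threshold. In case~(III), use $\hat q\ge1+\psi^{-2}$. The right-hand sides are then all at least $1$; for the last one, $\psi^{-1}(1+\psi^{-2})-\psi^{-6}=1$.

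For~(c), if one of the runs is in case~(II), the inequalities follow from $e^\circ\le1$ or from $e'\le\psi^{-1}\hat q'$. The pair (III,\,I) cannot occur. For (I,\,III), use $\psi^{-1}(r-1)+1=\psi^{-5}+\psi^{-1}r$ and $r-1+\psi^{-1}\le r$. For (I,\,I), both inequalities follow from $\psi^2(r-1)\le1$, which holds as $r<1+\psi^{-2}$. For (III,\,III), both follow from $\psi^2\le r$. With equal thresholds, these last two conditions fail by at most $\psi-1=\psi^{-4}$ and $\psi^2-1-\psi^{-2}=\psi^{-6}$, respectively.
\end{proof}

Call a scale $y$ \emph{critical} if
\begin{equation}\label{eq:crit}
G(y)+\psi^{-2}W(y)<\psi^{-6}T(y)\qquad\text{and}\qquad W(Dy)>0.4\,T(y).
\end{equation}
This depends only on the data known in advance.

\begin{lemma}\label{lem:crit}
For any choice of thresholds, an overloaded scale $y$ is critical. Moreover, such a run satisfies $\Lambda<\psi^2\lambda_0$ and
\begin{equation}\label{eq:star}
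X(y)>\psi^{-2}\Lambda y+G(y).
\end{equation}
\end{lemma}
\begin{proof}
Throughout, we use~\eqref{eq:C1} and~\eqref{eq:C2} with $g=y$. Subtracting~\eqref{eq:C1} from $L(y)>\psi^3\Lambda y$ gives~\eqref{eq:star}. Since $X(y)\le T(y)\le\lambda_0y$, we get $\ell:=\Lambda/\lambda_0\in[1,\psi^2)$. Insert $\Lambda y\ge N(y)+W(y)$ and $X(y)\le\psi^{-2}N(y)+\psi^{-6}T(y)$ into~\eqref{eq:star}. This gives the first condition in~\eqref{eq:crit}.

For the second, let $\kappa:=\psi^3/(2\ell)\in(\frac12,\frac32)$. Adding $(\frac32-\kappa)$ times~\eqref{eq:C1} and $\kappa$ times~\eqref{eq:C2} yields
\[
\tfrac32N(y)+(\tfrac32-\kappa)W(Dy)+R(y)\le\tfrac32\psi^2\Lambda y-\tfrac12\psi^2\lambda_0y .
\]
Suppose that $W(Dy)\le0.4\,T(y)$. With $X(y)\le N(y)/2+0.26\,T(y)$ and $T(y)\le\lambda_0y$, we obtain
\[
\frac{L(y)-\psi^3\Lambda y}{\lambda_0y}
\le(\tfrac32\psi^2-\psi^3)\ell-\tfrac12\psi^2+0.26+0.4(\kappa-\tfrac12)
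\le0.308\,\ell+\frac{0.465}{\ell}-0.817 .
\]
The last expression is convex in $\ell$ and negative at $\ell=1$ and at $\ell=1.76>\psi^2$. This contradicts the overload.
\end{proof}

\subsection{Choosing the Thresholds}\label{sub:choice}
There are finitely many critical scales, since~\eqref{eq:crit} fails for $y<\min_jd_j$ and for $y\ge\max_jd_j$. Let $z_0:=0$, and let $z_i$ be the smallest critical scale that is at least $Dz_{i-1}$, as long as one exists. Every critical scale lies in a \emph{window} $[z_i,Dz_i)$ with $i\ge1$. \emph{Layer} $i$ consists of the narrow jobs with $d_j\in[Dz_{i-1},Dz_i)$. All jobs of a layer receive the same threshold. Narrow jobs outside all layers receive the high one. For $y$ in window $i$, the load $L(y)$ does not depend on the thresholds of narrow jobs beyond layer $i$.

\begin{lemma}\label{lem:choice}
Fix the thresholds of layers $1,\dots,i-1$. For at least one of the two thresholds for layer $i$, no vector of processing times leads to an overloaded scale in window $i$.
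\end{lemma}
\begin{proof}
Suppose not. Then some run with the high threshold has an overloaded scale $y^\circ$ in the window, and some run with the low threshold has an overloaded scale $y'$ there. We mark their quantities by a circle and a prime. Let $y:=\min\{y^\circ,y'\}$. Both scales are critical and lie in $[y,Dy)$.

\emph{Step 1: The joint excess up to $y$ is small.}
Let $T_{\mathrm{old}}$ be the part of $T(y)$ that comes from earlier layers. It is $0$ for $i=1$. For $i>1$, condition~\eqref{eq:crit} at $z_{i-1}$ gives
\begin{equation}\label{eq:old}
T_{\mathrm{old}}\le T(Dz_{i-1})\le\frac{1+\psi^{-6}}{0.4}\,W(Dz_{i-1})\le\psi^4W(y).
\end{equation}
Summing Lemma~\ref{lem:job}(c) over the narrow jobs with $d_j\le y$ therefore yields
\begin{align}
\psi^{-1}X^\circ(y)-\psi^{-5}N^\circ(y)+X'(y)-\psi^{-1}N'(y)&\le W(y),\label{eq:P1}\\
X^\circ(y)+\psi^{-1}X'(y)\le N'(y)+W(y)&\le\Lambda'y .\label{eq:P2}
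\end{align}
We will contradict~\eqref{eq:P1}. Since $e_j\le t_j$, we also have
\begin{equation}\label{eq:shift}
X^\circ(y^\circ)\le X^\circ(y)+G(y),\qquad X'(y')\le X'(y)+G(y).
\end{equation}

\emph{Step 2: If $y<y'$, then $\Lambda^\circ<\Lambda'<\psi\lambda'(y)$.}
Here $y=y^\circ$. By~\eqref{eq:star} and~\eqref{eq:shift},
\begin{equation}\label{eq:both}
X^\circ(y)>\psi^{-2}\Lambda^\circ y+G(y),\qquad X'(y)>\psi^{-2}\Lambda'y-G(y).
\end{equation}
Inserting these into~\eqref{eq:P2} gives $\psi^{-2}\Lambda^\circ+\psi^{-3}\Lambda'<\Lambda'$, that is, $\Lambda^\circ<\Lambda'$. Next, Lemma~\ref{lem:job}(b), \eqref{eq:old}, and~\eqref{eq:crit} give
\[
\begin{aligned}
X'(y)&\le\psi^{-1}\lambda'(y)\,y-\psi^{-6}\big(T(y)-T_{\mathrm{old}}\big)\\
&\le\psi^{-1}\lambda'(y)\,y-\psi^{-6}T(y)+\psi^{-2}W(y)<\psi^{-1}\lambda'(y)\,y-G(y).
\end{aligned}
\]
Comparing with~\eqref{eq:both} shows $\Lambda'<\psi\lambda'(y)$.

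\emph{Step 3: The high run has a large excess.}
For a scale $g\ge y^\circ$, constraint~\eqref{eq:C1} implies $\psi^{-2}\Lambda^\circ g\ge\psi^{-4}(N^\circ(y^\circ)+G(y^\circ)+W(Dg))$. Inserting this into~\eqref{eq:star} and dividing by $\psi$ gives
\begin{equation}\label{eq:high}
\psi^{-1}X^\circ(y^\circ)-\psi^{-5}N^\circ(y^\circ)>G(y^\circ)+\psi^{-5}W(Dg)-\psi^{-3}\Lambda^\circ(g-y^\circ).
\end{equation}

\emph{Step 4: The low run has a large excess.}
For the low run, add $\psi^{-1}$ times~\eqref{eq:C1} for the pair of scales $(y',y')$, $\psi^{-3}$ times~\eqref{eq:C2} for $(y,y)$, and $\psi^{-2}$ times~\eqref{eq:C2} for $(y,y')$. We bound the terms on the left as follows.
\begin{itemize}
\item The narrow jobs contribute $\psi N'(y')+\psi^{-3}N'(y)\ge N'(y')+\psi^{-1}N'(y)$, as well as $\psi^{-1}G(y')$.
\item The coefficient of $R'(y)$ is at least $\psi^{-1}+(1-\psi^{-1})=1$, because $\Lambda'<\psi^2\lambda_0$.
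\item The term $R'(y')-R'(y)$ vanishes if $y=y'$. Otherwise, its coefficient is at least $\psi^{-1}+\psi^{-2}(1-\psi^{-2})=1$ by Step~2.
\end{itemize}
Using also $W(y')\ge W(y)$, we get
\[
N'(y')+R'(y')+\psi^{-1}\big(N'(y)+G(y')+W(Dy')\big)+W(y)\le\psi^3\Lambda'y'-\psi^{-3}\Lambda'(y'-y).
\]
Subtracting this from $L'(y')>\psi^3\Lambda'y'$ gives
\begin{equation}\label{eq:low}
X'(y')-\psi^{-1}N'(y)>\psi^{-1}G(y')+W(y)-\psi^{-5}W(Dy')+\psi^{-3}\Lambda'(y'-y).
\end{equation}

\emph{Step 5: Contradiction.}
If $y=y'$, take $g=y^\circ$ in~\eqref{eq:high}. By~\eqref{eq:shift} and the monotonicity of $N^\circ$ and $W$,
\[
\psi^{-1}X^\circ(y)-\psi^{-5}N^\circ(y)>\psi^{-5}W(Dy)-\psi^{-1}G(y).
\]
Adding~\eqref{eq:low} contradicts~\eqref{eq:P1}. If $y=y^\circ<y'$, take $g=y'$ in~\eqref{eq:high} and add~\eqref{eq:low}. By~\eqref{eq:shift}, the left-hand side of~\eqref{eq:P1} then exceeds $W(y)+\psi^{-3}(\Lambda'-\Lambda^\circ)(y'-y)$. By Step~2, this again contradicts~\eqref{eq:P1}.
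\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Before time $0$, choose the thresholds layer by layer as in Lemma~\ref{lem:choice}. The property required there refers to all possible processing times, so it depends only on the known data. Then run Algorithm~\ref{alg:rounds}. No scale inside a window is overloaded. By Lemma~\ref{lem:crit}, no other scale is overloaded either. Lemma~\ref{lem:time} completes the proof.
\end{proof}

\section{Conclusion}
For the makespan with testing on arbitrarily many identical machines, weights raise the optimal deterministic asymptotic ratio from $2$ to exactly $\psi^3$, both with preemption and with test-preemption. The single-machine equality between weighted and unweighted makespan from~\cite{BS} thus does not extend to parallel machines. Approaching $\psi^3$ requires testing decisions that take the other jobs into account.

Without an additive term, the optimal preemptive ratio lies between $\psi^3\approx2.3247$ and $\rho\approx2.3557$, and its exact value remains open. So do the test-preemptive ratio without an additive term and the optimal randomized ratio. Our lower bounds rely on a single late job determining the objective value. They do not carry over to the total weighted completion time, for which a separation would need a different construction.

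\end{document}
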